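\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\XC}{\mathcal{X}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\lev}{\mathrm{lev}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Metagenomic Binning from Overlapping Reads: \\ The Trade-off Between Length, Depth and Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metagenomic binning sorts sequenced DNA by species using three kinds of evidence: composition, abundance and overlaps. Its information-theoretic limit was known for independent, non-overlapping contigs from equally abundant species, where only composition matters. We determine the limit for the reads themselves. Each species has a Markov genome and its own sequencing depth, and the genomes need not be covered. We show that the critical read length for perfect binning is the inverse of an explicit quantity, the shotgun Chernoff information, which tends to the ordinary Chernoff information as the depths vanish. The result holds whenever the reads are more than twice as long as the longest repeat. Below the threshold we find the exact exponent of the number of misbinned reads. A near-linear-time algorithm attains both limits without knowing the number of species, their compositions or their abundances. For long reads, about half of the Lander--Waterman depth suffices, however similar the compositions are, and one species may be arbitrarily rare.
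\end{abstract}

\section{Introduction}

Shotgun sequencing of a microbial community returns a pool of short reads, with no record of which organism produced which read. Sorting this material by species is called \emph{binning}. Species differ in their tetranucleotide frequencies (TNF) and in their abundance, and two reads with a long overlap probably come from the same genome. Practical tools combine these signals in various ways \cite{MetaBAT,MetaProb,GraphBin,MetaCoAG}. The basic design question is how long and how numerous the reads must be for any method to succeed.

Existing theory answers this question at two extremes. Greenberg and Shomorony \cite{GS} modeled each species by a third-order Markov process and studied $N$ independent contigs of length $\bar L\log N$ from equally abundant species. They showed that the threshold for perfect binning is $\bar L=1/C_{\min}$, where $C_{\min}$ is the smallest Chernoff information between two species. Their model has no overlaps, and they left abundance and read coverage as an open direction. At the other extreme, the reads are plentiful enough to assemble the genomes. Motahari, Bresler and Tse \cite{MBT} showed that a random genome can be assembled once the reads are longer than its repeats and satisfy the coverage condition of Lander and Waterman \cite{LW}. Assembly of several genomes from all of their substrings of a given length is treated in \cite{Herring,Levick}.

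Metagenomic samples typically lie between these extremes: reads overlap but do not cover the genomes. Partly with this motivation, Luria and Weinberger \cite{Luria} determined when an overlap can be detected from a single pair of reads. Other recent limits for clustering concern independent Markov trajectories \cite{Lee} or noisy copies of short strings \cite{CW}. To our knowledge, the limit of binning in the intermediate regime has remained unknown.

We determine this limit. Genome $k$ has length $G$, is generated by an unknown Markov process $p_k$, and is sequenced with $\lambda_k$ reads per base. Reads have length $\bar L\log G$. The threshold for perfect binning is
$$
\bar L=\frac{1}{\min_{k\neq \ell}\Gamma(k,\ell)},
$$
where $\Gamma(k,\ell)$ is the value of a finite-dimensional optimization problem in $p_k,p_\ell,\lambda_k,\lambda_\ell$. The only case excluded is when both the read length and this threshold are at most twice the length of the longest repeat.

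The main difficulty lies in short overlaps. An overlap that means nothing for one pair of reads can become decisive once the competing reads are known to be attached elsewhere. Our algorithm therefore peels off matched contig ends in decreasing order of overlap, the order used in greedy assembly \cite{MBT}, and tests each short contig against the ends that survive. For the converse, we show that a read can be moved to another genome, and the loose ends rewired through a long sequence of common overlaps, with almost no change in the distribution of the data.

Section~\ref{sec:problem} gives the model and the results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse. Section~\ref{sec:special} evaluates the threshold in special cases, and Section~\ref{sec:disc} discusses what remains open. The lemmas are proved in the Appendix.

\section{Problem Statement}\label{sec:problem}

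Let $\XC=\{A,C,G,T\}$, and let $\PC$ be the set of distributions $q$ on $\XC^4$ with $\sum_b q(\mathbf ab)=\sum_b q(b\mathbf a)$ for all $\mathbf a\in\XC^3$. As in \cite{GS}, a species is described by some $p\in\PC$ with positive entries. It defines a stationary third-order Markov process, and $p(w)$ denotes the probability of a word $w$ of any length. Logarithms are natural. The conditional entropy, cross entropy and relative entropy are
$$
H_c(q)=-\sum_{\mathbf a,b}q(\mathbf ab)\log q(b|\mathbf a),\qquad
H_c(q,p)=-\sum_{\mathbf a,b}q(\mathbf ab)\log p(b|\mathbf a),\qquad
D_c(q\|p)=H_c(q,p)-H_c(q).
$$
The function $D_c(\cdot\|p)$ is convex and continuous on $\PC$. The Chernoff information of \cite{GS} is $C(p_k,p_\ell)=\min_q\max_{j\in\{k,\ell\}}D_c(q\|p_j)$.

\subsection{Metagenomic Binning from Reads}

Fix $M\ge2$ distinct species $p_1,\dots,p_M$ and rates $\lambda_1,\dots,\lambda_M>0$. Genome $k$ is the circular string obtained by running $p_k$ for $G$ steps and joining the two ends. At each of its positions, a Poisson$(\lambda_k)$ number of error-free reads of length $L$ begin, so its coverage depth is $\lambda_kL$. All genomes and read counts are independent. We observe the multiset of all reads.

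We let $G\to\infty$ with $L$ even and $L/\log G\to\bar L$, and we write $R=1/\bar L$. There are $N=\Theta(G)$ reads, so this is the scaling of \cite{GS}. The abbreviation w.h.p.\ means with probability tending to one. Let
$$
H_2=\min_k\ \min_{q\in\PC}\ \big[H_c(q)+2D_c(q\|p_k)\big]
$$
be the smallest R\'enyi entropy rate of order two among the species. The longest repeat has length about $(2/H_2)\log G$. Assembling every genome requires $\bar L\ge 2/H_2$ and $\lambda_k\bar L\ge1$ for all $k$ \cite{MBT}.

\subsection{Perfect Binning}

A decision rule is a map $\delta:\XC^L\to\{1,\dots,M\}$ that may depend on the whole multiset of reads. Let $\Err(\delta)$ be the number of reads assigned to the wrong genome, minimized over permutations of the labels.

\begin{definition}
The species are \textbf{resolvable} if some sequence of decision rules has $\Err=0$ w.h.p.
\end{definition}

\subsection{Main Result}

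A \emph{configuration} for a pair $k\ne\ell$ consists of a step function $q:[0,1]\to\PC$ and numbers $0\le t_j\le u_j\le\frac12$ and $0\le t'_j\le u'_j\le\frac12$ for $j\in\{k,\ell\}$. Set $I_j(s)=\int_0^sH_c(q(r),p_j)\,dr$ and $I'_j(s)=\int_{1-s}^1H_c(q(r),p_j)\,dr$, and define
\begin{align}
A_k&=\int_0^1D_c(q(r)\|p_k)\,dr+\lambda_k(2-u_k-u'_k)+I_\ell(t_\ell)+I'_\ell(t'_\ell),\\
W_j&=\lambda_j(1-u_j+t_j)+I_j(u_j)-I_j(t_j).
\end{align}
Define $A_\ell$ by exchanging $k$ and $\ell$, and $W'_j$ by using $t'_j,u'_j,I'_j$.

\begin{definition}
The \textbf{shotgun Chernoff information} between species $k$ and $\ell$ is
\begin{equation}\label{eq:gamma}
\Gamma(k,\ell)=\min_{\text{configurations}}\ \max\{A_k,A_\ell,W_k,W'_k,W_\ell,W'_\ell\}.
\end{equation}
\end{definition}

The eight points $t_j,u_j,1-t'_j,1-u'_j$ divide $[0,1]$ into cells. Averaging $q$ over each cell preserves the $W$'s and does not increase the $A$'s. We may therefore restrict to a compact finite-dimensional set, and the minimum is attained. For each of the $36$ orderings of the points, (\ref{eq:gamma}) is a convex program in the integrals of $q$ over the cells.

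A configuration describes a read with local composition $q$ and two explanations. As a read of species $j$, it overlaps its neighbors in $u_jL$ and $u'_jL$ letters. The condition $W_j\le R$ says that the part of the left overlap beyond the first $t_jL$ letters is too common in genome $j$ to serve as evidence. The other $t_jL$ letters can be imitated only by chance. Then $e^{(R-A_k)L}$ counts the reads of species $k$ for which genome $\ell$ offers such an imitation on both sides.

\begin{theorem}\label{thm:main}
Let $\Gamma_{\min}=\min_{k\ne\ell}\Gamma(k,\ell)$, and suppose that $\max\{\bar L,1/\Gamma_{\min}\}>4/H_2$. If
\begin{equation}
\bar L>\frac1{\Gamma_{\min}},
\end{equation}
then the species are resolvable. Algorithm~\ref{alg} resolves them w.h.p.\ in time $G(\log G)^{O(1)}$, given only the reads and $G$. If $\bar L<1/\Gamma_{\min}$, then every decision rule has $\Err>0$ w.h.p., even if all parameters are known.
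\end{theorem}

Below the threshold we can say how many reads must be lost. Let
\begin{equation}\label{eq:E}
E=\max\big\{R-\max(A_k,A_\ell)\ :\ W_k,W'_k,W_\ell,W'_\ell\le R\big\},
\end{equation}
where the maximum is over all pairs and configurations, and $\max\emptyset=-\infty$. Notice that $E<0$ if $R<\Gamma_{\min}$ and $E>0$ if $R>\Gamma_{\min}$.

\begin{theorem}\label{thm:exp}
Suppose that $4/H_2<\bar L<1/\Gamma_{\min}$, and let $\epsilon>0$. Algorithm~\ref{alg} has $\Err\le e^{(E+\epsilon)L}$ w.h.p., and every decision rule has $\Err\ge e^{(E-\epsilon)L}$ w.h.p.
\end{theorem}

\subsection{Preliminaries}

We write $K$ and $c$ for positive constants that may change from line to line, and $f\lesssim g$ if $f\le L^Kg$ for large $G$. Since all transition probabilities are positive, $p_k(vw)$ is within a factor $K$ of $p_k(v)p_k(w)$, and
\begin{equation}\label{eq:mix}
\Pr(\text{a given interval of genome $k$ spells }w\mid\text{all other letters})\le Kp_k(w).
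\end{equation}
By the Perron--Frobenius theorem, $\sum_{|w|=n}p_k(w)^2\le Ke^{-H_2n}$. In particular, $p_k(w)\le Ke^{-H_2|w|/2}$. Define
$$
N_k(m)=Ge^{-\lambda_k(L-m)},\qquad a_k(w)=N_k(|w|)\,p_k(w).
$$
Up to a constant, $a_k(w)$ is the expected number of consecutive pairs of reads in genome $k$ whose overlap is exactly $w$. If $\lambda_k\le H_2/4$, then $p_k(w)\le Ke^{-2\lambda_k|w|}$. In that case there is a constant $K_0$ such that
\begin{equation}\label{eq:mono}
a_k(w')\le K_0\,e^{-\lambda_k(|w'|-|w|)}\,a_k(w)\qquad\text{whenever $w$ is a subword of $w'$.}
\end{equation}

Both halves of the proof lead to the same sum over words. A \emph{splitting} $\tau$ for the pair $k,\ell$ is a choice of integers $0\le t_j\le u_j\le L/2$ and $0\le t'_j\le u'_j\le L/2$. Given $\tau$ and a word $x$ with $|x|\ge L$, write the first $u_j$ letters of $x$ as $\sigma_j\omega_j$ and the last $u'_j$ letters as $\omega'_j\sigma'_j$, where $|\sigma_j|=t_j$ and $|\sigma'_j|=t'_j$. Let
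$$
\Phi_\tau(x)=\min_{(j,i)\in\{(k,\ell),(\ell,k)\}}G\,p_j(x)\,e^{-\lambda_j(2L-u_j-u'_j)}\,p_i(\sigma_i)\,p_i(\sigma'_i),
\qquad
a_\tau(x)=\min_{j\in\{k,\ell\}}\min\{a_j(\omega_j),a_j(\omega'_j)\}.
$$
Throughout, $\eta=e^{-\sqrt L}$.

\begin{lemma}\label{lem:types}
(a) The sum of $\Phi_\tau(x)$ over all $\tau$ and $x$ with $L\le|x|<L^2$ and $a_\tau(x)\ge\eta/2$ is at most $e^{(E+o(1))L}$. If $E=-\infty$, the sum is empty for large $G$.

(b) Suppose that $\lambda_k,\lambda_\ell\le H_2/4$, and that some configuration feasible in (\ref{eq:E}) has value $E_0>0$. For every $\epsilon>0$ there is $c>0$ such that, for large $G$, some splitting $\tau$ with all $|\omega_j|,|\omega'_j|\ge3$ and some set $\TC\subseteq\XC^L$ satisfy
$$
a_\tau(x)\ge e^{cL}\ \text{ for all }x\in\TC,\qquad \sum_{x\in\TC}\Phi_\tau(x)\ge e^{(E_0-\epsilon)L}.
$$
\end{lemma}

\section{Achievability}\label{sec:ach}

In the achievability parts of both theorems we have $R<H_2/4$, and we assume this throughout the section. The terms used in Algorithm~\ref{alg} are defined below.

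\begin{algorithm}
\DontPrintSemicolon
\KwIn{The reads and the genome length $G$}
\KwResult{A bin for every read}
Merge reads that overlap in at least $L/2$ letters into contigs\;
Group the long contigs by TNF into pools, one for each bin\;
Estimate $p_k$ and $\lambda_k$ from pool $k$\;
Peel the ends of each active pool, recording their levels\;
Put each short contig in the active bin $k$ that maximizes the score (\ref{eq:score})\;
\caption{Binning Reads}\label{alg}
\end{algorithm}

\subsection{Estimating Distributions and Abundances}

A \emph{junction} is a pair of consecutive read starting positions in a genome that are more than $L/2$ apart. Junctions divide the reads into runs, and the string covered by a run is a \emph{contig}. A genome without junctions is one circular contig. A contig is \emph{long} if it has at least $L^2$ letters and \emph{short} otherwise. \emph{Pool} $k$ is the set of long contigs of genome $k$.

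\begin{lemma}\label{lem:est}
W.h.p., the following hold.
\begin{enumerate}
\item No word of length $L/2$ occurs twice in the genomes.
\item The TNF of each contig in pool $k$ is within $L^{-1/4}$ of $p_k$ in $\ell_1$ distance.
\item The overall TNF of pool $k$ is within $G^{-c}$ of $p_k$, and its number of reads divided by $G$ is within $G^{-c}$ of $\lambda_k$.
\end{enumerate}
\end{lemma}

By the first claim, merging produces exactly the contigs. By the second, we recover $M$ and the pools by repeatedly choosing an ungrouped long contig and grouping it with all long contigs within distance $2L^{-1/4}$. It therefore suffices to analyze the last two steps on the true contigs and pools. We do so without conditioning on the event in Lemma~\ref{lem:est}.

The estimates in the third claim are rounded to multiples of $L^{-3}$. W.h.p.\ they then take one of a bounded number of deterministic values. Each such value changes $N_k(m)$, and $p_k(w)$ for $|w|<L^2$, by a factor $1+o(1)$. The bounds below are unaffected by such factors. By a union bound over these values, we may treat the parameters as known.

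\subsection{Peeling Contig Ends}

At a junction, the last $L/2$ letters of the preceding contig form a \emph{tail}, and the first $L/2$ letters of the following contig form a \emph{head}. These two \emph{ends} are \emph{partners}, and $\bar y$ denotes the partner of $y$. For a junction between starting positions $i<i'$, both ends lie in $[i+L/2,\,i'+L/2)$. Hence ends at different junctions occupy disjoint positions. We write $y[m]$ for the last $m$ letters of a tail or the first $m$ letters of a head.

Call species $k$ \emph{active} if $N_k(0)>\eta$. A short contig is flanked by two stretches of $L/2$ positions at which no read starts, so the expected number of short contigs is $\lesssim N_k(0)$. Thus w.h.p.\ only active species have short contigs. For large $G$, active species satisfy $\lambda_k\le R$, so (\ref{eq:mono}) applies. Fix an active species and drop its index.

A word is \emph{rare} if it has a subword $w$ with $a(w)\le\eta$. The empty word is not rare. Peeling starts from all ends of the pool and runs in rounds $m=L/2,\dots,1$. In round $m$, it simultaneously deletes all remaining tails $y$ and heads $z$ for which $y[m]=z[m]$ and this word is rare. The \emph{level} $\lev(y)$ is the round in which $y$ is deleted, or $0$ if $y$ is never deleted.

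An end of low level has no convincing continuation in the pool, so a match with it is informative. We quantify this for a word $x$, writing $x_a^b$ for its letters $a$ through $b$. Consider the numbers
$$
N(u-t)\,p(x_1^u),\qquad 0\le t\le u\le L/2,
$$
for which $x_{t+1}^u$ is rare and some tail $y$ of the pool has $y[u]=x_1^u$ and $\lev(y)\le u-t$. Let $\pi(x)$ be the minimum of $1$ and these numbers, rounded down to an integer power of $e$. It takes $O(L)$ possible values. For $0<\beta\le1$, let
$$
U(x,\beta)=\max\big\{u\le L/2:\ p(x_1^t)\ge\beta\text{ and $x_{t+1}^u$ is not rare, for some }0\le t\le u\big\}.
$$
Define $\pi'(x)$ and $U'(x,\beta)$ in the same way from the last $L/2$ letters of $x$ and the heads of the pool, and set
$$
\mu(x,\beta,\beta')=G\,p(x)\,e^{-\lambda(2L-U(x,\beta)-U'(x,\beta'))}.
$$

The next two lemmas hold conditionally on the read positions, provided these lie in a certain set of probability $1-o(1)$. The first says that $\pi$ behaves like a $p$-value for a contig from another genome.

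\begin{lemma}\label{lem:foreign}
For every fixed word $x$ and every $\beta>0$, we have $\Pr(\pi(x)\le\beta)\lesssim\beta$. The same holds for $\pi'$.
\end{lemma}

The second bounds how often a contig fails to find support in its own pool.

\begin{lemma}\label{lem:native}
There is a random set of short contigs, empty w.h.p., with the following property. For all $x,\beta,\beta'$, the expected number of short contigs of this genome that lie outside the set, spell $x$, and have $\pi(x)=\beta$ and $\pi'(x)=\beta'$ is $\lesssim\mu(x,\beta,\beta')$.
\end{lemma}

\subsection{Binning Short Contigs}

Restoring the indices, the score of a short contig $x$ for an active species $k$ is
\begin{equation}\label{eq:score}
\frac{\mu_k\big(x,\pi_k(x),\pi'_k(x)\big)}{\pi_k(x)\,\pi'_k(x)}.
\end{equation}
All matches can be found by sorting prefixes and suffixes, which gives the claimed running time.

We count the short contigs of genome $k$ that are placed in bin $\ell$. Fix the values $\beta_j,\beta'_j$ of $\pi_j,\pi'_j$ for $j\in\{k,\ell\}$; there are $O(L^4)$ choices. Write $\mu_j(x)=\mu_j(x,\beta_j,\beta'_j)$ and
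$$
\phi(x)=\min\{\mu_k(x)\beta_\ell\beta'_\ell,\ \mu_\ell(x)\beta_k\beta'_k\}.
$$
Bin $\ell$ can be chosen only if the first term attains this minimum. Condition on genome $\ell$ and its reads, which determine the functions $\pi_\ell$ and $\pi'_\ell$. By Lemma~\ref{lem:native}, the expected number of such errors outside the exceptional set is
\begin{equation}\label{eq:errsum}
\lesssim\sum_{L\le|x|<L^2}\phi(x)\,\frac{\mathbf 1\{\pi_\ell(x)=\beta_\ell\}}{\beta_\ell}\,\frac{\mathbf 1\{\pi'_\ell(x)=\beta'_\ell\}}{\beta'_\ell}.
\end{equation}

The first indicator depends only on the first $L/2$ letters $\xi$ of $x$. Partition the words $\xi$ into polynomially many classes according to $\lfloor\log p_j(\xi)\rfloor$ and $U_j(\xi,\beta_j)$ for $j\in\{k,\ell\}$. Replacing $\xi$ by another word of its class changes $\phi(x)$ by a bounded factor. By Lemma~\ref{lem:foreign}, Markov's inequality and a union bound, w.h.p.\ the fraction of words with $\pi_\ell=\beta_\ell$ is $\lesssim\beta_\ell$ in every class and for every choice of the $\beta$'s. The same argument applies to the last $L/2$ letters, which are disjoint from $\xi$. On this event, (\ref{eq:errsum}) is $\lesssim\sum_x\phi(x)$.

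For each $x$, take $u_j=U_j(x,\beta_j)$ and let $t_j$ be a witness in the definition of $U_j$. Do the same at the other end. The resulting splitting has $\beta_j\le p_j(\sigma_j)$, $\beta'_j\le p_j(\sigma'_j)$ and $a_\tau(x)>\eta$. Hence $\phi(x)\le\Phi_\tau(x)$, and Lemma~\ref{lem:types}(a) gives $\sum_x\phi(x)\le e^{(E+o(1))L}$.

W.h.p.\ at most $L$ reads start at any position, so a short contig contains at most $L^3$ reads. Markov's inequality now gives $\Err\le e^{(E+\epsilon)L}$ w.h.p.\ for every $\epsilon>0$. If $\bar L>1/\Gamma_{\min}$, then $E<0$ and so $\Err=0$ w.h.p. This proves achievability in both theorems.

\section{Converse}\label{sec:conv}

Suppose that a configuration for species $1$ and $2$ is feasible in (\ref{eq:E}) with value $E_0>0$, and that $\lambda_1,\lambda_2\le H_2/4$. Notice that $\lambda_j\le A_j<R$. We show that every rule has $\Err\ge e^{(E_0-2\epsilon)L}$ w.h.p.\ for each $0<\epsilon<E_0/2$.

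This proves both converses. For Theorem~\ref{thm:main}, take a configuration attaining $\Gamma_{\min}$, so that $\lambda_j\le\Gamma_{\min}<H_2/4$. For Theorem~\ref{thm:exp}, take one attaining $E$, so that $\lambda_j<R<H_2/4$.

We reveal all parameters. The maximum likelihood label of an individual read is then correct for all but $o(G)$ reads w.h.p. Comparing with these labels identifies the best permutation for any rule with $\Err\le e^{E_0L}=o(G)$. We may therefore count errors without permuting labels.

\subsection{Independent Batches}

For $j=1,2$, regard the letters and read counts of genome $j$ as positions $1,\dots,G$ of a stationary process on $\mathbb Z$. Position $i$ is a \emph{renewal point} if letters $i-2,i-1,i$ spell $AAA$ and no read starts in $(i-L,i]$. This has probability $\theta_j=p_j(AAA)e^{-\lambda_jL}$. Renewal points divide the process into i.i.d.\ \emph{blocks} of mean length $1/\theta_j$, and every read lies within one block.

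Let $s=\lceil e^{\sqrt L}\rceil$ and $g=G/(sL)$. Starting at the first renewal point after position $L$, form $s$ consecutive groups, each with an independent Poisson$(g\theta_j)$ number of blocks. Their total expected length is $G/L$, so w.h.p.\ they end before position $G$. The $i$th groups of the two genomes form \emph{batch} $i$. The \emph{summary} $O$ of a batch consists of its unlabeled multiset of reads and its total length in each genome. Summaries are additive over blocks.

A genie reveals the $s$ summaries, together with the pieces before and after the batches and all other genomes and their reads. When the batches end before $G$, this determines the observed data. The batches are independent of each other and of the other revealed material, and each consists of two independent Poisson processes of blocks. We first study one batch.

\subsection{Two Explanations of One Read}

Take $\tau$ and $\TC$ from Lemma~\ref{lem:types}(b). We use two kinds of local \emph{patterns} in genome $j$.
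\begin{itemize}
\item A \emph{site} $\mathsf S_j(x)$ is a read spelling $x$ whose nearest other reads start $L-u_j$ positions earlier and $L-u'_j$ positions later.
\item A \emph{joint} $\mathsf J_j(w,w',m)$ is a pair of consecutive starting positions $L-m$ apart, where the first read ends with $w$ and the second begins with $w'$. Here $3\le|w|,|w'|\le L/2$ and $0\le m\le\min(|w|,|w'|)$.
\end{itemize}
The \emph{window} of a pattern is the interval covered by its reads. It lies within one block. For a pattern $\rho$, let $B_\rho$ be the block containing the window, conditionally on $\rho$ occurring at a fixed position. We use the same symbol for its summary. By renewal theory, a batch contains $g\Pr(\rho)$ occurrences of $\rho$ on average, and $B_\rho$ has the law of a block biased by its number of occurrences.

For $x\in\TC$, the \emph{decoys} in genome $j$ are the joints
$$
\mathsf D_j(x)=\mathsf J_j(\sigma_j\omega_j,\ \omega_j,\ |\omega_j|),\qquad
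\mathsf D'_j(x)=\mathsf J_j(\omega'_j,\ \omega'_j\sigma'_j,\ |\omega'_j|).
$$
Explanation 1 of $x$ is a site in genome 1 together with both decoys in genome 2. Explanation 2 is the reverse. With all summands independent, set
$$
O_1(x)=O+B_{\mathsf S_1(x)}+B_{\mathsf D_2(x)}+B_{\mathsf D'_2(x)},\qquad
O_2(x)=O+B_{\mathsf S_2(x)}+B_{\mathsf D_1(x)}+B_{\mathsf D'_1(x)}.
$$

\begin{lemma}\label{lem:tv}
Uniformly over $x\in\TC$, the total variation distance between $O_1(x)$ and $O_2(x)$ tends to zero. Each length in these summaries has expectation at most $2g$ for large $G$.
\end{lemma}

Thus no rule can tell the two explanations apart. A second moment argument shows that they occur often enough to force errors.

\begin{lemma}\label{lem:batch}
There is a constant $K$ such that, for large $G$, every rule that labels a batch from its summary makes at least $e^{(E_0-2\epsilon)L}$ errors with probability at least $L^{-K}$.
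\end{lemma}

Let $r(O)$ be the conditional probability of making that many errors given the summary, minimized over labelings. Lemma~\ref{lem:batch} gives $\Ex\,r(O)\ge L^{-K}$. The batches are conditionally independent given everything revealed. Hence any rule stays below that many errors in every batch with probability at most $(1-L^{-K})^s$, which tends to zero. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:exp}.

\section{Special Cases}\label{sec:special}

A simpler quantity locates the threshold to within one repeat length. Define
$$
C_\lambda(k,\ell)=\min_{q\in\PC}\ \max_{j\in\{k,\ell\}}\big\{D_c(q\|p_j)+2\lambda_j\big\}.
$$
When both rates equal $\lambda$, this is $C(p_k,p_\ell)+2\lambda$.

\begin{corollary}\label{cor:sandwich}
For every pair, $\Gamma(k,\ell)\ge C(p_k,p_\ell)$ and
$$
\frac1{C_\lambda(k,\ell)}\ \le\ \frac1{\Gamma(k,\ell)}\ \le\ \frac1{C_\lambda(k,\ell)}+\frac2{H_2}.
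$$
In particular, $\Gamma(k,\ell)\to C(p_k,p_\ell)$ as the rates tend to zero, which is the threshold of \cite{GS}.
\end{corollary}

\begin{proof}
Taking $q$ constant and all lengths zero gives $\Gamma\le C_\lambda$. Now take an optimal configuration, and let $\bar q=\int_0^1q$. By convexity, $\Gamma\ge\max_jD_c(\bar q\|p_j)\ge C$. Moreover,
$$
2\Gamma\ge A_k+W_\ell\ge\int_0^{u_\ell}\big[H_c(q)+D_c(q\|p_k)+D_c(q\|p_\ell)\big]\ge H_2u_\ell .
$$
By symmetry, all four overlaps are at most $\kappa=2\Gamma/H_2$. If $\kappa\ge1$, the upper bound is immediate. Otherwise $\Gamma\ge\max_j\{D_c(\bar q\|p_j)+2(1-\kappa)\lambda_j\}\ge(1-\kappa)C_\lambda$, and we divide by $\Gamma C_\lambda$.
\end{proof}

Since $C_\lambda(k,\ell)\ge2\max(\lambda_k,\lambda_\ell)$, a pair can be separated as soon as one of its members is sequenced deeply enough.

\begin{corollary}\label{cor:half}
Suppose that $\bar L>4/H_2$ and that $\lambda_k(\bar L-2/H_2)>\frac12$ for all species except possibly one. Then the species are resolvable, however close their distributions are.
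\end{corollary}

Assembly requires $\lambda_k\bar L\ge1$ for every species, so for long reads binning needs at most about half the depth. The factor $\frac12$ is sharp. By Theorem~\ref{thm:main} and Corollary~\ref{cor:sandwich}, two species with a common rate $\lambda$ are not resolvable if $4/H_2<\bar L<1/(C+2\lambda)$.

The threshold has a closed form when $p_k$ and $p_\ell$ tend to the uniform distribution. Let $H=\log4$ and $\lambda_k=\lambda<H/8$. Since $\Gamma$ is continuous in the parameters, we can evaluate (\ref{eq:gamma}) at the limit. There a uniform $q$ is optimal and $I_j(s)=Hs$.
\begin{itemize}
\item Let $\lambda_\ell=\lambda$, and let $d$ be the largest of the four differences $u-t$. The objective is at least $\max\{2\lambda(1-d),\,\lambda+(H-\lambda)d\}$, with equality when all $t$'s vanish and all $u$'s equal $d$. Optimizing over $d$ gives
$$\frac1\Gamma=\frac1{2\lambda}+\frac1{2H}.$$
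\item Let $\lambda_\ell\to0$. It is optimal to set the lengths of species $\ell$ to zero and to use the same $t$ and $d=u-t$ at both ends for species $k$. Balancing $2\lambda(1-t-d)$, $2Ht$ and $\lambda+(H-\lambda)d$ gives
$$\frac1\Gamma=\frac1{2\lambda}+\frac1H-\frac{\lambda}{2H^2}.$$
\end{itemize}
Both values lie strictly between the bounds of Corollary~\ref{cor:sandwich}. The second has $t>0$, so chance matches with the other genome do affect the threshold.

For a sense of scale, take the asymptotic formulas literally with $G=5\cdot10^6$, $H_2=1.3$ and $C=0.01$. The condition $\bar L>4/H_2$ then asks for reads of about $48$ bases. Composition alone requires about $1500$ bases. With one read per ten bases in each species, the critical length lies between $73$ and $98$ bases.

\section{Discussion}\label{sec:disc}

The shotgun Chernoff information places composition, abundance and overlaps on one scale. The proof also indicates how to combine them. Long contigs determine the bins and the parameters. A short contig should then be compared with the contig ends that remain unexplained in each bin, at a significance level that depends on the abundance of that bin. This gives theoretical support to methods that refine bins using the assembly graph \cite{GraphBin,MetaCoAG}.

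We have not treated the boundary $\bar L=1/\Gamma_{\min}$, or the case in which $\bar L$ and $1/\Gamma_{\min}$ are both at most $4/H_2$. Very short reads face a further obstruction, since a read shared by two genomes cannot be binned at any depth. The length of the longest shared word is given by a variational formula of Arratia and Waterman \cite{AW}, which is similar in spirit to (\ref{eq:gamma}). We do not know how the two thresholds meet.

The model also assumes error-free reads from one strand of independent genomes. Sequencing errors, and related strains that share long segments, are natural next steps.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:types}}

We use the method of types for Markov chains \cite{CCC}. The type of a word is its tetranucleotide distribution when it is read cyclically, and this distribution belongs to $\PC$. Words of length $n$ have at most $(n+1)^{256}$ types. At most $Ke^{nH_c(q)}$ of them have type $q$, and each of these has $p_j$-probability within a factor $K$ of $e^{-nH_c(q,p_j)}$.

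(a) Cut $x$ into its first $L/2$ letters, its last $L/2$ letters and the middle part. Cut the first two pieces further at the points of $\tau$. Fix $\tau$, the length $|x|$ and the type of every piece; there are polynomially many choices. Deleting the middle part and dividing all lengths by $L$ gives a configuration.

The condition $a_\tau(x)\ge\eta/2$ implies that its four $W$'s are at most $R+o(1)$. Sum either term of $\Phi_\tau$ over the words with these types. The middle part contributes a factor at most $K$, and the result is at most $KGe^{-A_jL}$ for the corresponding $j$. So these words contribute at most $KGe^{-L\max(A_k,A_\ell)}$. By compactness and continuity, every limit of such configurations is feasible in (\ref{eq:E}). The claim follows.

(b) We have $\lambda_j\le A_j<R$, so $W_j=R$ is possible only if $u_j>t_j$. In that case decreasing $u_j$ strictly decreases $W_j$, because $H_c(q,p_j)\ge H_2/2>\lambda_j$. The same holds for $W'_j$. At a loss of at most $\epsilon/2$ in the value, we can thus make all four constraints strict and then perturb $q$ to have positive entries.

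Multiply the lengths by $L$ and adjust them by $O(1)$ to obtain a splitting with $|\omega_j|,|\omega'_j|\ge3$. Let $\TC$ consist of the concatenations of words typical for the Markov process $q$ of each cell. By the ergodic theorem, $|\TC|=\exp(L\int H_c(q)+o(L))$. Each $x\in\TC$ has $a_j(\omega_j)=e^{(R-W_j+o(1))L}$, similarly for $\omega'_j$, and
$$
\Phi_\tau(x)=\exp\Big(L\Big[R-\int_0^1 H_c(q)-\max(A_k,A_\ell)\Big]+o(L)\Big).
$$
This proves both assertions. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:est}}

By (\ref{eq:mix}) and the Cauchy--Schwarz inequality, two disjoint intervals of length $L/2$ agree with probability at most $Ke^{-H_2L/2}$. If two distinct overlapping intervals agree, the second is determined by the letters preceding it. This has probability at most $Ke^{-H_2L/4}$. The first claim therefore fails with probability at most $KG^2e^{-H_2L/2}+KGLe^{-H_2L/4}=o(1)$.

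By Hoeffding's inequality for Markov chains \cite{GO}, the TNF of an interval of length $n$ is farther than $z$ from $p_k$ with probability at most $Ke^{-cnz^2}$. Take $n\ge L^2$ and $z=L^{-1/4}$. A union bound over the $O(G^2)$ intervals gives the second claim.

The same inequality shows that the TNF of the whole genome is within $G^{-1/3}$ of $p_k$ w.h.p. Its number of reads is within $G^{2/3}$ of $\lambda_kG$ w.h.p. Passing to the pool changes the tetranucleotide and read counts only inside junction gaps and within distance $O(L^2)$ of junctions. The expected total change is $\lesssim Ge^{-\lambda_kL/2}$, and Markov's inequality gives the third claim. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:foreign}}

We first develop a counting argument that is also used for Lemma~\ref{lem:native}.

\subsubsection{Read positions}
For any end $y$, let $o(y)$ be the number of genome positions it shares with $\bar y$ if $\bar y$ belongs to the pool. Otherwise let $o(y)=0$. If $o(y)\le m$, then within distance $O(L^2)$ on that side of the contig there is either a stretch of $L-m-1$ positions with no read start, or a pair of disjoint such stretches of length $L/2$. This has probability $\lesssim e^{-\lambda(L-m)}$. The stretches on the two sides of a short contig are disjoint. By Markov's inequality and a union bound, w.h.p., for all $0\le m,u,u'\le L/2$,
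\begin{align}
\#\{\text{ends } y:\ o(y)\le m\}&\lesssim N(m),\label{eq:c1}\\
\#\{\text{short contigs whose head has $o=u$ and whose tail has $o=u'$}\}&\lesssim Ge^{-\lambda(2L-u-u')}.\label{eq:c2}
\end{align}
We fix read positions with these properties. Only the letters remain random.

\subsubsection{Chains}
A \emph{chain} is a sequence $(y_1,m_1),\dots,(y_r,m_r)$ of pool ends at distinct junctions, with $m_1<\dots<m_r\le L/2$, such that for each $i<r$ we have $o(y_i)\le m_{i+1}$ and
\begin{equation}\label{eq:link}
\bar y_i[m_{i+1}]=y_{i+1}[m_{i+1}]=w\quad\text{for some $w$ with}\quad a(w)\le K_0\,\eta\,e^{-\lambda(m_{i+1}-m_i)}.
\end{equation}
We call the event (\ref{eq:link}) a \emph{link}. The chain is \emph{closed} if $o(y_r)\le m_r$. A pair $(y,m)$ is \emph{exposed} if $y$ is in the pool, $\lev(y)\le m$ and $y[m]$ is rare.

Suppose that $(y,m)$ is exposed and $o(y)>m$. Then $\bar y$ is in the pool, and the word shared by $y$ and $\bar y$ contains $y[m]$ and is rare. If $\bar y$ had been present at the start of round $o(y)$, both ends would have been deleted in that round. Therefore
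\begin{equation}\label{eq:obs}
(y,m)\text{ exposed and }o(y)>m\quad\Longrightarrow\quad\lev(\bar y)>o(y).
\end{equation}
In this situation, let $m^+=\lev(\bar y)$ and let $y^+$ be an end whose match caused the deletion of $\bar y$. Then $\lev(y^+)=m^+$, and $(y^+,m^+)$ is exposed. The matched word contains $y[m]$, so (\ref{eq:mono}) gives the bound in (\ref{eq:link}).

We repeat this step as long as possible. The ends obtained are all heads or all tails, and their levels strictly increase, so their junctions are distinct. Hence every exposed pair begins a closed chain of exposed pairs.

\subsubsection{Counting chains}
Condition on all letters outside either one of the two junctions of a link. By (\ref{eq:mix}), the link has conditional probability at most
$$
K\eta\,\frac{e^{-\lambda(m_{i+1}-m_i)}}{N(m_{i+1})}=K\eta\,\frac{N(m_i)}{N(m_{i+1})^2}.
$$
Define the \emph{weight} of a candidate sequence $(y_i,m_i)_{i\le r}$ as the product of these bounds. Candidates are required to satisfy all conditions on a chain other than (\ref{eq:link}). By (\ref{eq:c1}), there are $\lesssim N(m_{i+1})$ choices for $y_i$ when $i<r$. Summing over these choices and the intermediate lengths, the product telescopes to at most $(L^K\eta)^{r-1}N(m_1)/N(m_r)$. Since $L^K\eta\to0$,
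\begin{equation}\label{eq:open}
\text{the total weight with $m_1$, $y_r$ and $m_r$ fixed is }\lesssim N(m_1)/N(m_r).
\end{equation}
A closed chain has $\lesssim N(m_r)$ choices for $y_r$, so
\begin{equation}\label{eq:closed}
\text{the total weight of closed candidates with $m_1$ fixed is }\lesssim N(m_1).
\end{equation}

\subsubsection{Conclusion}
Fix $t\le u$ with $x_{t+1}^u$ rare. A pool tail $y$ with $y[u]=x_1^u$ and $\lev(y)\le u-t$ begins a closed chain with $m_1=u-t$. Reveal its junctions in order. By (\ref{eq:mix}) and (\ref{eq:closed}), such a tail exists with probability $\lesssim N(u-t)p(x_1^u)$. For $\beta<1$, take a union bound over the pairs $(t,u)$ for which this last quantity is below $e\beta$. The case $\beta\ge1$ is trivial, and the argument for $\pi'$ is symmetric. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:native}}

Fix a short contig. Let $y$ be the partner of its head and $z$ the partner of its tail.

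Suppose that $y$ is in the pool and is deleted in round $m_1$. Choose a head $y_1$ that caused the deletion, and construct a closed chain of exposed pairs from $(y_1,m_1)$, breaking ties by a fixed rule. This is the \emph{left chain}. It consists of heads of the pool, so it avoids the left junction of the contig. The \emph{right chain}, consisting of tails, is built from $z$ in the same way.

We call the match $y[m_1]=y_1[m_1]$ the \emph{initial link}. Its word is rare and so has $a\le K_0\eta$. For any $\alpha$, an initial link whose word has $a\le\alpha$ has conditional probability at most $K\alpha/N(m_1)$, given all letters outside either one of its junctions.

The contig is \emph{tangled} if the left chain visits its right junction, the right chain visits its left junction, or the two chains share a junction. The tangled contigs form the exceptional set.

\subsubsection{W.h.p.\ no contig is tangled}
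By (\ref{eq:c2}), there are $\lesssim N(0)$ short contigs. Suppose that the left chain visits the right junction, and truncate it there, so that $y_r=z$. By the bound on the initial link and (\ref{eq:open}), this has probability $\lesssim\eta/N(m_r)\le\eta/N(0)$ for each $m_1$ and $m_r$. The second kind of tangle is symmetric.

If neither of these occurs, truncate both chains at the first junction of the left chain that lies on the right chain. They now end at two partners, in exposed pairs with lengths $m$ and $m'$. By (\ref{eq:obs}), the overlap of these partners is at most $\max(m,m')$. So (\ref{eq:c1}) leaves $\lesssim N(\max(m,m'))$ choices for this junction.

The links form a path through distinct junctions, from the left junction of the contig to the right one. Revealing the junctions along this path and applying (\ref{eq:open}) twice bounds the probability by
$$
\lesssim\sum_{m,m'}N(\max(m,m'))\,\frac{\eta}{N(m)}\,\frac{\eta}{N(m')}\lesssim\frac{\eta^2}{N(0)}.
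$$
The expected number of tangled contigs is therefore $\lesssim\eta$, which tends to zero.

\subsubsection{Contigs that are not tangled}
Suppose that the contig spells $x$ and has $\pi(x)=\beta$ and $\pi'(x)=\beta'$. Write $U=U(x,\beta)$ and $U'=U'(x,\beta')$, and let $u$ and $u'$ be the values of $o$ at its head and tail.

Assume that $u>U$. Then $y$ is in the pool and $y[u]=x_1^u$. Let $t\le L/2$ be the largest index with $p(x_1^t)\ge\beta$. The empty word is not rare, so $t\le U<L/2$. The maximality of $t$ gives $p(x_1^t)\le K\beta$. The maximality of $U$ shows that $x_{t+1}^{U+1}$ is rare, and hence so is $x_{t+1}^u$. It follows that
$$
N(u-t)\,p(x_1^u)\le K\,p(x_1^t)\,a(x_{t+1}^u)\le K\eta\beta<\beta.
$$
Since $\pi(x)=\beta$, the tail $y$ must have been deleted in a round $m_1>u-t$. The word $y[m_1]$ extends the rare word $x_{t+1}^{U+1}$ by at least $u-U$ letters. By (\ref{eq:mono}), the left chain exists and its initial link has $a\le K_0e^{-\lambda(u-U)}$. The same reasoning applies on the right if $u'>U'$.

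Reveal first the letters of the contig and of its two junctions. Then, on each side where the overlap exceeds $U$ or $U'$, reveal the junctions of the chain in order. All these junctions are distinct because the contig is not tangled. By (\ref{eq:mix}) and (\ref{eq:closed}), the event in the lemma has probability
$$
\lesssim p(x)\,e^{-\lambda(u-U)^+}e^{-\lambda(u'-U')^+}
$$
for this contig. Multiplying by (\ref{eq:c2}) and summing over $u$ and $u'$ gives $\lesssim\mu(x,\beta,\beta')$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tv}}

For random summaries $Y$ and $Y'$ independent of $O$, write $Y\approx Y'$ if the total variation distance between $O+Y$ and $O+Y'$ is at most $e^{-cL}$. This relation is preserved when an independent summand is added to both sides. We may also chain $O(L)$ such relations with a common $c$. All summands below are independent, and all bounds are uniform in the words involved. Recall that $g\theta_j\ge e^{cL}$, because $\lambda_j<R$.

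\subsubsection{A frequent joint can be added unnoticed}
Condition on a pattern $\rho$ of genome $j$ at a fixed position. Any stretch of $L$ positions outside its window ends in a renewal point with probability at least $\theta_j/K$, given everything outside the stretch. So the block extends to distance $d$ with probability at most $K(1-\theta_j/K)^{d/L}$. Its expected length is $\lesssim1/\theta_j$, which is exponentially smaller than $g$. This proves the assertion about lengths.

Let $n_\rho$ count occurrences of $\rho$. A second occurrence in the same block, with a disjoint window, requires that no stretch between the two windows ends in a renewal point. Given this, it has probability at most $K\Pr(\rho)$ by (\ref{eq:mix}). Thus $\Ex\,n_\rho(B_\rho)\lesssim1+\Pr(\rho)/\theta_j$.

Let $\Pi$ be the Poisson process of blocks in the batch. By Mecke's formula \cite[Ch.~4]{LP}, the law of $\Pi$ with $B_\rho$ added has density $n_\rho(\Pi)/(g\Pr(\rho))$ with respect to the law of $\Pi$. The variance of this density is
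$$
\frac{\Ex\,n_\rho(B_\rho)}{g\Pr(\rho)}\lesssim\frac1{g\Pr(\rho)}+\frac1{g\theta_j}.
$$
Consequently,
\begin{equation}\label{eq:plant}
g\Pr(\rho)\ge e^{cL}\quad\Longrightarrow\quad B_\rho\approx0.
\end{equation}

\subsubsection{Lengths can be adjusted unnoticed}
The block consisting of one letter $A$ and no reads has probability $p_j(A|AAA)e^{-\lambda_j}$. The number of such blocks in the batch is Poisson with mean at least $g\theta_j/K$, and it is independent of the other blocks. Hence a deterministic change of either length by $O(L)$ is $\approx0$.

\subsubsection{Loose ends can be absorbed}
Split the block $B_{\mathsf J_j(w,w',m)}$ into two parts. The left part $Y_j(w)$ consists of the reads starting no later than the first position of the joint, with the length of the block up to the end of those reads. The right part $Z_j(w')$ consists of the other reads, with the length from the second position onward.

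The words $w$ and $w'$ fix a contiguous interval, and each has at least three letters. By the Markov property, the two parts are independent, the law of the left part depends only on $w$, and that of the right part depends only on $w'$. The same argument applies to a site. Up to deterministic corrections of $O(L)$ in length,
\begin{equation}\label{eq:split}
B_{\mathsf J_j(w,w',m)}=Y_j(w)+Z_j(w'),\qquad
B_{\mathsf S_j(x)}=Y_j(\sigma_j\omega_j)+\{x\}+Z_j(\omega'_j\sigma'_j).
\end{equation}

Let $w$ be a subword of $\omega_j$ or $\omega'_j$ with $|w|\ge4$, and let $v$ be $w$ without its first letter. By (\ref{eq:mono}) and the choice of $\TC$, both $a_j(w)$ and $a_j(v)$ are exponentially large. Since $g=Ge^{-o(L)}$, (\ref{eq:plant}) applies to $\mathsf J_j(v,v,|v|)$ and to $\mathsf J_j(w,v,|v|)$. Using the first joint and then the second,
$$
Y_j(w)\approx Y_j(w)+Y_j(v)+Z_j(v)\approx Y_j(v).
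$$
Symmetrically, we can remove the last letter of the argument of $Z_j$. After fewer than $L$ such steps, $Y_j(\omega'_j)+Z_j(\omega_j)\approx Y_j(v)+Z_j(v')$ for some three-letter words $v$ and $v'$. The joint $\mathsf J_j(v,v',0)$ has probability at least $\theta_j/K$, so (\ref{eq:plant}) applies to it as well. We conclude that
\begin{equation}\label{eq:absorb}
Y_j(\omega'_j)+Z_j(\omega_j)\approx0.
\end{equation}

\subsubsection{Conclusion}
By (\ref{eq:split}) and (\ref{eq:absorb}), $B_{\mathsf D_j(x)}+B_{\mathsf D'_j(x)}\approx Y_j(\sigma_j\omega_j)+Z_j(\omega'_j\sigma'_j)$. Therefore the sum of the three blocks added in either explanation is
$$
\approx\{x\}+\sum_{j=1}^2\big[Y_j(\sigma_j\omega_j)+Z_j(\omega'_j\sigma'_j)\big].
$$
This expression is the same for both explanations. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:batch}}

Let $n_j$, $b_j$ and $b'_j$, all functions of $x$, be the expected numbers of occurrences of $\mathsf S_j(x)$, $\mathsf D_j(x)$ and $\mathsf D'_j(x)$ in a batch. Up to constant factors,
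\begin{equation}\label{eq:means}
n_j\asymp g\,p_j(x)\,e^{-\lambda_j(2L-u_j-u'_j)},\qquad
b_j\asymp g\,p_j(\sigma_j\omega_j)\,e^{-\lambda_j(L-|\omega_j|)}\asymp\frac gG\,a_j(\omega_j)\,p_j(\sigma_j),
\end{equation}
and similarly for $b'_j$. For $x\in\TC$ and large $G$, this gives $b_j\ge p_j(\sigma_j)$ and $b'_j\ge p_j(\sigma'_j)$. Define
$$
\psi(x)=\min\big\{n_1(1\wedge b_2)(1\wedge b'_2),\ n_2(1\wedge b_1)(1\wedge b'_1)\big\},\qquad\Psi=\sum_{x\in\TC}\psi(x).
$$
Then $\psi(x)\ge g\,\Phi_\tau(x)/(KG)$, so $\Psi\ge e^{(E_0-\epsilon-o(1))L}\ge1$.

A \emph{triple} is an occurrence, in three distinct blocks of the batch, of the three patterns of an explanation of some $x\in\TC$. Give it weight $\psi(x)/(n_1b_2b'_2)$ for explanation 1 and $\psi(x)/(n_2b_1b'_1)$ for explanation 2. Let $F$ be the set of summaries in which both lengths are at most $gL$. When $O\in F$, define the following quantities, and otherwise set them to zero.
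\begin{itemize}
\item $S$ is the total weight of all triples.
\item $V\le S$ is the total weight of the triples whose site read is mislabeled.
\item $Q$ is the sum, over reads, of the square of the total weight of the triples with that read as their site.
\end{itemize}
By the Cauchy--Schwarz inequality, the rule makes at least $V^2/Q$ errors whenever $V>0$.

\subsubsection{First moment}
Write $\delta(O,x)$ for the label given to $x$. The multivariate Mecke formula \cite[Ch.~4]{LP} evaluates an expected sum over distinct points of a Poisson process by adding independent points drawn from its intensity. It gives
$$
\Ex V=\sum_{x\in\TC}\psi(x)\sum_{j=1}^2\Pr\big(O_j(x)\in F,\ \delta(O_j(x),x)\ne j\big)\ge(1-o(1))\,\Psi,
$$
where the inequality follows from Lemma~\ref{lem:tv} and Markov's inequality for the lengths.

\subsubsection{Second moment}
By symmetry and $(S_1+S_2)^2\le2S_1^2+2S_2^2$, it suffices to consider explanation 1. When $O\in F$, each triple occupies three disjoint windows among the first $gL$ positions from the start of the batch in the respective genomes. We bound $S$ by summing over all such windows. By (\ref{eq:mix}), this sum has expectation $\lesssim\Psi$.

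Now consider two triples. Call a window of the second \emph{near} if it meets a window of the first. A near window has $O(L)$ possible positions. Condition on the contents of the first triple and of the near windows. Using (\ref{eq:mix}), sum the expected weight of the second triple over the positions and contents of its other windows. There are four cases.
\begin{itemize}
\item If no window is near, the sum is $\lesssim\Psi$.
\item If the site is near, then $x$ is determined. Its weight is at most $1/[(1\vee b_2)(1\vee b'_2)]$, so the sum is $\lesssim1$.
\item If only the decoy $\mathsf D_2$ is near, then the prefix $\sigma_2\omega_2$ is determined. The sum is $\lesssim\sum_x\psi(x)/b_2\le\sum_xn_2/b_2$, over words $x$ with this prefix. By (\ref{eq:means}) and $u_2+u'_2\le L$, we have $\sum_xn_2\le Kg\,p_2(\sigma_2\omega_2)e^{-\lambda_2L}\le Kb_2$. So the sum is $\lesssim1$. The same holds if only $\mathsf D'_2$ is near.
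\item If both decoys are near and the site is not, then a prefix and a disjoint suffix of $x$ are determined. The same calculation gives $\lesssim\sum_xn_2/(b_2b'_2)\le Ke^{\lambda_2L}/g\le1$.
\end{itemize}
It follows that $\Ex S^2\lesssim\Psi^2$. Only the second case contributes to $Q$, so $\Ex Q\lesssim\Psi$.

By the Paley--Zygmund inequality, $\Pr(V\ge\Psi/2)\ge2L^{-K}$ for some constant $K$. By Markov's inequality, $Q\le L^K\,\Ex Q$ except with probability at most $L^{-K}$. With probability at least $L^{-K}$ both events occur, and then the rule makes at least $\Psi/L^{O(1)}\ge e^{(E_0-2\epsilon)L}$ errors. \hfill$\square$

\end{document}
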